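# Radius-Margin Leave-One-Out Bound of Optimal Order for Crammer-Singer Multiclass Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** For the binary hard margin support vector machine (SVM), the number of leave-one-out (LOO) errors is at most a constant times $N$, the squared ratio of the radius of the data to the margin. Here the radius is that of the smallest enclosing ball, wherever its centre lies. In this paper we ask whether the same holds for the Crammer-Singer SVM with $k$ classes. It does not. We prove that the largest possible number of LOO errors is of order $N+(kN)^{2/3}$, so the radius-margin bound loses a factor of order exactly $k^{1/3}$. We also derive a bound for every value of the penalty parameter which needs only one training run and the diameter of the data.

**Keywords** Support vector machine; Leave-one-out error bound; Radius-margin bound; Crammer-Singer multiclass SVM

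## 1 Introduction

The parameters of a support vector machine (SVM) [10] are often selected by minimizing a bound on the leave-one-out (LOO) error. For two classes, the best known are the radius-margin bound [10], the span bound [11] and the bound of Joachims [7]. Recent work on the binary machine includes [6, 9].

For the Crammer-Singer multiclass SVM [2], Zhang [13] gave a generalization bound independent of the number of classes, and Zhao and Yang [14] adapted the method of Joachims. These bounds involve $K(x,x)$, the squared distance of a feature vector from the origin. Dhar, Cherkassky and Shah [4] gave a span bound, which requires a further quadratic program for each margin support vector, or else assumptions on the LOO solutions. Radius-margin bounds for multiclass machines with intercepts were studied in [3, 5]. The bound of [5] concerns the machine of Lee, Lin and Wahba and carries a factor polynomial in the number of classes.

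The distance from the origin can be much larger than the radius of the data. For the RBF kernel $\exp(-\gamma\|x-x'\|^2)$ tuned in [14], we have $K(x,x)=1$ for every $\gamma$, while the radius tends to zero with $\gamma$. Similarly, adding a large constant to the kernel to imitate an intercept increases $K(x,x)$ and leaves the radius unchanged. This suggests a question: *can the distance from the origin be replaced by the radius in the LOO error bound of the Crammer-Singer SVM, and at what cost?*

In this paper we determine the cost up to absolute constants. Let $R$ be the radius, $W$ the hard margin solution and $N=R^2\|W\|^2$. The number of LOO errors is $O(N+(kN)^{2/3})$ (Theorem 7). We always have $N\ge(k-1)/2$, and the bound is attained once $N$ exceeds a constant times $k$ (Theorem 10). The second term arises because small changes of the weights can add up along a long chain of classes.

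Section 2 recalls the machine. Section 3 derives the upper bounds, and Section 4 constructs training sets which attain them. Section 5 concludes.

## 2 Crammer-Singer multiclass SVM

Consider a training set $T=\{(x_1,y_1),\dots,(x_l,y_l)\}$ in which each of the classes $1,\dots,k$ occurs, $k\ge2$. We identify an input with its feature vector in a Hilbert space $\mathscr H$, so that $K(x,x')=x\cdot x'$.

An *arc* is a pair $e=(i,r)$ with $r\ne y_i$. It goes from the class $y_i$, its tail, to the class $r$, its head. Let $E_i$ be the set of arcs of the point $i$. For $V=(v_1,\dots,v_k)\in\mathscr H^k$ put $\|V\|^2=\sum_a\|v_a\|^2$ and $g_e(V)=(v_{y_i}-v_r)\cdot x_i$. The machine solves
$$\min_{W,\xi}\ \tfrac12\|W\|^2+C\sum_i\xi_i\quad\text{s.t.}\quad g_e(W)\ge1-\xi_i\ \ (e\in E_i),\quad \xi_i\ge0,\tag{1}$$
and predicts $\arg\max_a w_a\cdot x$.

By the KKT conditions there are multipliers $\lambda_e\ge0$, with $A_i=\sum_{e\in E_i}\lambda_e\le C$, such that
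$$\langle W,V\rangle=\sum_e\lambda_eg_e(V)\quad\text{for all }V.\tag{2}$$
Moreover, $\lambda_e>0$ implies $g_e(W)=1-\xi_i$, and $\xi_i>0$ implies $A_i=C$. In the notation of [14], $\lambda_{(i,r)}=-\alpha_i^r$ and $A_i=\alpha_i^{y_i}$. Equation (2) gives $\sum_aw_a=0$.

The *hard margin* machine is the case $C=\infty$, for separable $T$. All $\xi_i$ then vanish, the terms containing them are dropped, and $\sum_iA_i=\|W\|^2$.

## 3 Derivation of the LOO error bounds

**Definition 1. (LOO error)** Let $W^t,\xi^t,\lambda^t,A^t$ be the above quantities for $T^t=T\setminus\{(x_t,y_t)\}$, with $\lambda^t=0$ on $E_t$, and put $\Delta^t=W^t-W$. The index $t$ is an *error* if $g_e(W^t)\le0$ for some $e\in E_t$, and a *strict error* if the inequality is strict. The number of errors is $L(T)$, so the LOO error is $L(T)/l$.

**Definition 2. (Radius)** Let $\bar x$ and $R$ be the centre and radius of the smallest ball containing the $x_i$, and let $D=\max_{i,j}\|x_i-x_j\|\le2R$. For the hard margin machine put $N(T)=R^2\|W\|^2$.

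In the hard margin case, points $x,x'$ of classes $a\ne b$ satisfy $(w_a-w_b)\cdot(x-x')\ge2$, so $\|w_a-w_b\|\ge1/R$. Since $\sum_{a<b}\|w_a-w_b\|^2=k\|W\|^2$, we have
$$N(T)\ge(k-1)/2.\tag{3}$$

We begin with a bound that holds for every $C$.

**Lemma 1.** *Let $F=\{i\mid A_i<C/3\}$. For every $t$,*
$$\|\Delta^t\|^2+\sum_{i\in F\setminus t}\Big(\frac C3\xi_i^t+\sum_{e\in E_i}\lambda_e|g_e(\Delta^t)|\Big)\le\sum_{e\in E_t}\lambda_e|g_e(\Delta^t)|.\tag{4}$$

**Proof:** Write $g_e=g_e(\Delta^t)$. By (2), $\|\Delta^t\|^2=\sum_e(\lambda_e^t-\lambda_e)g_e$. Let $i\ne t$ and $e\in E_i$. If $\lambda_e^t>0$ then $g_e\le\xi_i-\xi_i^t$, and if $\lambda_e>0$ then $g_e\ge\xi_i-\xi_i^t$. So $E_i$ contributes at most $(A_i^t-A_i)(\xi_i-\xi_i^t)\le0$ to the sum.

If also $i\in F$, then $\xi_i=0$, and $-g_e\le2\xi_i^t-|g_e|$ whenever $\lambda_e>0$. The contribution is then at most $-(C-2A_i)\xi_i^t-\sum_{e\in E_i}\lambda_e|g_e|$. □

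**Theorem 2.** *For every $C\in(0,\infty]$,*
$$L(T)\le\Big|\Big\{t\ \Big|\ A_t\ge\min\Big(\frac C3,\frac1{2D^2}\Big)\Big\}\Big|+k(k-1).\tag{5}$$
*In particular $L(T)\le8N(T)+k(k-1)$ for the hard margin machine.*

**Proof:** For each class $y$ occurring in $F$ and each $r\ne y$, choose a representative $s(y,r)$ among the points $s\in F$ of class $y$ which minimizes $g_{(s,r)}(W)$ and maximizes $\lambda_{(s,r)}$. One point can do both, because a positive multiplier forces the least possible value $g_{(s,r)}(W)=1$. There are at most $k(k-1)$ representatives.

Let $t\in F$ be an error which is not a representative, and put $z=\|\Delta^t\|>0$. For $s=s(y_t,r)$ we have $\lambda_{(t,r)}\le\lambda_{(s,r)}$ and $|g_{(t,r)}(\Delta^t)-g_{(s,r)}(\Delta^t)|\le\sqrt2Dz$. So (4) gives
$$z^2+A_t\sum_{i\in F\setminus t}\xi_i^t\le\sqrt2DA_tz.$$
Take $r$ with $g_{(t,r)}(W^t)\le0$, and let $s=s(y_t,r)$. Since $g_{(s,r)}(W^t)\ge1-\xi_s^t$ and $g_{(s,r)}(W)\le g_{(t,r)}(W)$,
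$$1\le\xi_s^t+\sqrt2Dz\le2\sqrt2Dz-z^2/A_t\le2D^2A_t.\qquad\square$$

For the rest of the paper $C=\infty$. Our aim is to improve the term $k(k-1)$ when $N=N(T)$ is smaller than $k^2$.

Scale the data so that $R=1/2$. If $\|\bar x\|\le1$, then $\|x_i\|\le3/2$, and (4) shows that an error satisfies $1\le\frac3{\sqrt2}\|\Delta^t\|\le\frac92A_t$. Hence $L(T)\le18N$ in this case.

So assume $\|\bar x\|>1$. Put $\kappa_i=x_i\cdot\bar x/\|\bar x\|^2\in(\frac12,\frac32)$ and $z_i=x_i/\kappa_i$. Then $z_i-\bar x$ is orthogonal to $\bar x$ and has norm at most $1$. Until the end of this section, we define $g_e$ with $z_i$ in place of $x_i$, and multiply the multipliers of $E_i$, and their sums, by $\kappa_i$. Then (2) and (4) remain true, and $\sum_iA_i\le6N$.

For $e\in E_i$ let $\sigma_e^t=g_e(W^t)-1/\kappa_i$. For $e\notin E_t$ we have
$$\sigma_e^t\ge0;\qquad\lambda_e^t>0\Rightarrow\sigma_e^t=0,\ g_e(\Delta^t)\le0;\qquad\lambda_e>0\Rightarrow g_e(\Delta^t)\ge0.\tag{6}$$
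For an error $t$, fix an arc $e_t\in E_t$ minimizing $\sigma_e^t$, and call its head the *target* of $t$. Then
$$g_{e_t}(\Delta^t)\le\sigma_{e_t}^t\le-2/3.\tag{7}$$

**Definition 3. (Regular point)** Let $V^\perp$ be obtained by projecting each $v_a$ onto the orthogonal complement of $\bar x$. The index $t$ is *regular* if for every $V\in\mathscr H^k$,
$$\sum_{e\in E_t}\lambda_e\big(|g_e(V)|-5\|V^\perp\|\big)_+\le\frac14\sum_{e\notin E_t}\lambda_e|g_e(V)|.\tag{8}$$

The next proof applies the greedy spanner of [1], taken several times as in [8], to a random choice of arcs.

**Lemma 3.** *At most $32k^{4/3}$ indices are not regular.*

**Proof:** Ignore directions, and count two parallel arcs as a cycle. Along a cycle of length at most $6$, a signed sum of the $g_e(V)$ equals a sum of terms $v_a\cdot(z_i-z_j)$, one for each class $a$ on the cycle. Its absolute value is at most $2\sqrt6\|V^\perp\|\le5\|V^\perp\|$. So for any arc $e$ of the cycle, $(|g_e(V)|-5\|V^\perp\|)_+$ is at most the sum of $|g_{e'}(V)|$ over its other arcs.

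Let $J$ be the set of irregular indices. For $t\in J$ fix $V_t$ violating (8). Put $h_e=(|g_e(V_t)|-5\|V_t^\perp\|)_+$ for $e\in E_t$, and $M_t=\sum_{e\in E_t}\lambda_eh_e>0$. Independently for each $t\in J$, choose an arc $f(t)\in E_t$, taking $e$ with probability $\lambda_eh_e/M_t$. Give it the weight $\omega_t=M_t/h_{f(t)}$.

Start with eight empty graphs on the classes, and scan the chosen arcs by decreasing weight. Put each arc into the first graph where it closes no cycle of length at most $6$, and reject it if there is no such graph. If $f(t)$ is rejected, it closes a short cycle with each of eight arc-disjoint paths whose arcs have weight at least $\omega_t$. Hence
$$8M_t\le\sum_{s\in J\setminus t}\omega_s|g_{f(s)}(V_t)|.$$
The right side has expectation at most $\sum_{e\notin E_t}\lambda_e|g_e(V_t)|<4M_t$. By Markov's inequality, the expected number of accepted arcs is at least $|J|/2$.

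Each graph has at most $k(k^{1/3}+1)\le2k^{4/3}$ edges. Otherwise it would have a subgraph of minimum degree above $k^{1/3}+1$, in which more than $k$ vertices lie at distance $3$ from a given one. So $|J|/2\le16k^{4/3}$. □

For a class $a$, define
$$r_a^t=\|\Delta_a^t\|,\qquad\delta_a^t=\Delta_a^t\cdot\bar x,\qquad\varepsilon_a^t=(r_a^t)^2+\sum_{e\notin E_t\text{ with tail }a}\lambda_eg_e(\Delta^t).$$
Then $|\Delta_a^t\cdot z_i-\delta_a^t|\le r_a^t$ for all $i$, and $\sum_a\delta_a^t=0$. By (6), every term of $\varepsilon_a^t$ is nonnegative. Fix $\eta=1/1300$ and $0<\rho\le\eta/10$.

**Definition 4. (Light error)** An error $t$ is *light* if it is regular and $5A_t\le\rho$.

For a light error, (4) and (8) give $\|\Delta^t\|^2+\frac34\sum_{e\notin E_t}\lambda_eg_e(\Delta^t)\le\rho\|\Delta^t\|$. Therefore
$$\|\Delta^t\|\le\rho,\qquad\sum_a\varepsilon_a^t\le\tfrac43\rho^2.\tag{9}$$

The following local version of (4) is an analogue of the Caccioppoli inequality for elliptic equations.

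**Lemma 4.** *Let $t$ be a light error.*

*(1) Let $S$ be a set of classes such that $y_t\in S$, $\sum_{a\in S}r_a^t<\eta/2$, and no arc with $\lambda_e^t>0$ enters $S$ from outside. Let $\partial S$ be the set of arcs leaving $S$ with $g_e(\Delta^t)>-\eta$, and $\lambda(\partial S)=\sum_{e\in\partial S}\lambda_e$. Then*
$$\sum_{a\notin S}\varepsilon_a^t\le4\eta\,\lambda(\partial S)+2\eta^2\,\frac{|\{a\in S\mid\delta_a^t>0\}|}{\|\bar x\|^2}.\tag{10}$$

*(2) We have $\sum_{a=1}^kr_a^t\ge\eta/2$.*

**Proof:** (1) Omit the superscript from $\Delta,\delta,r$. The intervals $[\delta_a-r_a,\delta_a+r_a]$, $a\in S$, have total length below $\eta$, so some translate of $\eta\mathbb Z$ misses them all. Let $\psi_a$ be its largest point below $\delta_a$. For every $i$, $\psi_a$ is then the result of rounding $\Delta_a\cdot z_i$ down to this grid, and $0<\Delta_a\cdot z_i-\psi_a<\eta$.

Define $V$ by $v_a=\psi_a\bar x/\|\bar x\|^2$ for $a\in S$, and $v_a=\Delta_a$ otherwise. Then $\|V^\perp\|\le\rho$. Compare $G_e=g_e(V)$ with $g_e=g_e(\Delta)$:

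- If the tail is outside $S$, then $G_e\ge g_e$, with equality unless $e$ enters $S$.
- If both ends are in $S$, then $G_e\in\eta\mathbb Z$. Also $g_e\ge0$ implies $G_e\ge0$, and $g_e\le0$ implies $G_e\le0$.
- If $e$ leaves $S$, then $g_e-\eta<G_e<g_e$.

By (6) and the assumption on $S$, we have $\lambda_e^tG_e\le0$ for every $e$. So (2) gives $\langle\Delta,V\rangle+\sum_e\lambda_eG_e\le0$.

Put $P=\sum_{e\notin E_t}\lambda_e|G_e|$. By (6) and the three cases,
$$\sum_{e\notin E_t}\lambda_eG_e\ge P-2\eta\,\lambda(\partial S\setminus E_t).$$
For $e\in E_t$ we have $G_e\ge-2(|G_e|-5\rho)_+$ unless $-10\rho<G_e<0$. In that case $-\eta<G_e<0$, so $e$ leaves $S$ and belongs to $\partial S$. Thus (8) gives
$$\sum_{e\in E_t}\lambda_eG_e\ge-P/2-\eta\,\lambda(\partial S\cap E_t).$$
Together these yield
$$\sum_{a\notin S}r_a^2+\frac P2+\frac1{\|\bar x\|^2}\sum_{a\in S}\delta_a\psi_a\le2\eta\,\lambda(\partial S).\tag{11}$$
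A product $\delta_a\psi_a$ is negative only if $\psi_a<0<\delta_a$, and it is then at least $-\eta^2$. Also $\sum_{a\notin S}\varepsilon_a^t\le\sum_{a\notin S}r_a^2+P$. This proves (10).

(2) Otherwise we may take all classes as $S$, and (11) gives $\sum_a\delta_a\psi_a\le0$. Since $\sum_a\delta_a=0$, this means $\sum_{a<b}(\delta_a-\delta_b)(\psi_a-\psi_b)\le0$. Rounding is monotone, so $\psi$ is constant. Then $|g_e|<\eta$ for all $e$, contrary to (7). □

We now compare different LOO solutions. Let $Y$ be a set of at least two light errors with the same target $m$. For $s,t\in Y$ put
$$X_a^{st}=(\delta_a^s-\delta_m^s)-(\delta_a^t-\delta_m^t),\qquad d_a^t=\min_{s\in Y\setminus t}X_a^{st},$$
$$Z^t=\{a\mid d_a^t>0\},\qquad q_a=\max_{s\in Y}r_a^s\le\rho.$$
The sets $Z^t$ are disjoint, because $X^{st}=-X^{ts}$. Fix $t^*\in Y$ maximizing $\delta_m^t$.

**Lemma 5.** *If $t\in Y\setminus t^*$ and $\sum_{a\in Z^t}q_a\le\eta/4$, then*
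$$\sum_{a\notin Z^t}\varepsilon_a^t\le\frac Q{16},\qquad\text{where }Q=\sum_{s\in Y\setminus t}\ \sum_{a\in Z^t}\varepsilon_a^s.$$

**Proof:** For every arc $e$ from $a$ to $b$ we have $\sigma_e^s-\sigma_e^t=g_e(\Delta^s)-g_e(\Delta^t)$, and hence
$$|X_a^{st}-X_b^{st}-(\sigma_e^s-\sigma_e^t)|\le2(q_a+q_b)\le4\rho.\tag{12}$$
Applying this to $e_t$ gives $d_{y_t}^t\ge2/3-4\rho$. In the same way $y_s\in Z^s$ for every $s\in Y$.

Write $d_a=d_a^t$. Call $\theta\in[0.2,0.4]$ *good* if $|d_a-\theta|>2q_a$ for all $a$. Only classes in $Z^t$ can violate this, so the good values have measure at least $0.2-\eta>0.1$. For good $\theta$ let $S_\theta=\{a\mid d_a>\theta\}$. Then $y_t\in S_\theta\subseteq Z^t$.

First we show that Lemma 4(1) applies to $S_\theta$. Suppose an arc $e$ from $a\notin S_\theta$ to $b\in S_\theta$ has $\lambda_e^t>0$, so that $\sigma_e^t=0$. Choose $s$ with $X_a^{st}=d_a$, and write $X=X^{st}$. Then $X_a<\theta-2q_a$ and $X_b>\theta+2q_b$, so (12) gives $\sigma_e^s<0$. Hence $e\in E_s$ and $a=y_s$. Apply (12) to $e_s$ and to $e$, and use the minimality of $\sigma^s_{e_s}$:
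$$X_a\le\sigma_{e_s}^s+4\rho\le\sigma_e^s+4\rho\le X_a-X_b+8\rho.$$
This contradicts $X_b>0.2$.

Next we bound $\lambda(\partial S_\theta)$ on average. Let $e$, from $a$ to $b$, have $\lambda_e>0$ and lie in $\partial S_\theta$ for some good $\theta$. Then $a\in Z^t$. Choose $s$ with $X_b^{st}=d_b$. All good $\theta$ with $e\in\partial S_\theta$ lie in the interval $(d_b+2q_b,\ d_a-2q_a)$. By (12), its length is at most $g_e(\Delta^s)-g_e(\Delta^t)$.

- If $e\notin E_t$, this length is at most $g_e(\Delta^s)$, by (6).
- If $e\in E_t$, then $a=y_t$ and the length exceeds $0.2$. So $g_e(\Delta^s)>0.2-\eta>0.1$.

In both cases these values of $\theta$ have measure at most $2g_e(\Delta^s)$. Since $y_s\notin Z^t$, we have $e\notin E_s$, so $\lambda_eg_e(\Delta^s)$ is a term of $Q$. Thus the integral of $\lambda(\partial S_\theta)$ over the good values is at most $2Q$. Some good $\theta$ therefore has $\lambda(\partial S_\theta)\le20Q$.

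Finally, let $a\in S_\theta$ have $\delta_a^t>0$. By the choice of $t^*$, we have $\delta_a^{t^*}\ge\delta_a^t+X_a^{t^*t}>0.2$. Hence $\|\bar x\|^{-2}\le25(r_a^{t^*})^2$, and the last fraction in (10) is at most $25Q$. So (10) gives the bound $(80\eta+50\eta^2)Q\le Q/16$. □

**Lemma 6.** *Each class is the target of at most $768k\rho^2/\eta^2$ light errors.*

**Proof:** Let $Y_0$ be the set of light errors with target $m$, and put $Z_{-1}^t=\emptyset$. We define $Y_0\supset Y_1\supset\cdots$ until the set is empty. If $|Y_i|=1$, delete its element. If $|Y_i|\ge2$, form $Z_i^t$, $q^i$ and $t^*$ from $Y_i$ as above. Delete $t^*$ and every $t$ with
$$\sum_{a\in Z_i^t\setminus Z_{i-1}^t}q_a^i>2^{-i-3}\eta.\tag{13}$$
As $i$ grows, $Z_i^t$ increases and $q^i$ decreases. So each $t\in Y_{i+1}$ satisfies $\sum_{a\in Z_i^t}q_a^i\le\eta/4$.

Put $\Psi_i=\sum_{t\in Y_i}\sum_{a\notin Z_{i-1}^t}\varepsilon_a^t$. Summing Lemma 5 over $Y_{i+1}$ and using the disjointness of the $Z_i^t$, we get $\Psi_{i+1}\le\Psi_i/16$.

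A class in $Z_i^t\setminus Z_{i-1}^t$ lies in no $Z_{i-1}^s$ with $s\in Y_i$. By the Cauchy-Schwarz inequality, the left sides of (13) therefore sum over $t\in Y_i$ to at most $\sqrt{k\Psi_i}$. Also, if $Y_i$ is nonempty, Lemma 4(2) applied to any of its elements gives $\eta/2\le\eta/4+\sqrt{k\Psi_i}$. So the number of deletions at step $i$ is at most
$$1+\frac{2^{i+3}}\eta\sqrt{k\Psi_i}\le\frac{4+2^{i+3}}\eta\sqrt{k\Psi_i}\le\frac{12}{2^i\eta}\sqrt{k\Psi_0}.$$
Hence $|Y_0|\le24\sqrt{k\Psi_0}/\eta$. By (9), $\Psi_0\le\frac43\rho^2|Y_0|$, and the claim follows. □

From these lemmas we obtain the main bound.

**Theorem 7.** *There is an absolute constant $c_1$ such that, for every kernel and every separable training set, the hard margin Crammer-Singer SVM satisfies*
$$L(T)\le c_1\big(N+(kN)^{2/3}\big),\qquad N=N(T).\tag{14}$$

**Proof:** The case $\|\bar x\|\le1$ was settled above. Otherwise every error is irregular, or has $A_t>\rho/5$, or is light. Since $\sum_iA_i\le6N$, Lemmas 3 and 6 give
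$$L(T)\le32k^{4/3}+30N/\rho+768k^2\rho^2/\eta^2.$$
Take $\rho=\min(\eta/10,(N/k^2)^{1/3})$, and note that $k\le4N$ by (3). □

## 4 Worst-Case Training Sets

Our examples use a linear kernel plus a large constant $B$. It is convenient to build them first for the *machine with intercepts* [10, 12], which minimizes $\|W\|$ subject to
$$(w_{y_i}-w_r)\cdot x_i+\beta_{y_i}-\beta_r\ge1\qquad(r\ne y_i).$$
Its optimal $W$ is unique. Among the optimal vectors $\beta$ we select the one of least Euclidean norm. The following fact about penalties is standard.

**Lemma 8.** *Suppose the machine with intercepts has the solution $(W,\beta)$. As $B\to\infty$, the scores of the Crammer-Singer SVM with kernel $K+B$ converge to $w_a\cdot x+\beta_a$, and the norm of its solution converges to $\|W\|$. The radius does not depend on $B$.*

**Proof:** The feature vectors are $(x_i,\sqrt B)$. So the machine finds the pair $(W_B,\beta_B)$ minimizing $\|W_B\|^2+\|\beta_B\|^2/B$ under the above constraints. The minimum is at most $\|W\|^2+\|\beta\|^2/B$, and $\|W_B\|\ge\|W\|$. Hence $\|\beta_B\|\le\|\beta\|$, and every limit point is $(W,\beta)$. □

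**Lemma 9.** *There is an absolute constant $n_0\ge2$ with the following property. For integers $n,k$ with $n_0\le n\le k^{2/3}/16$, some separable training set with $k$ classes has $N(T)\le12000k^2n^{-3/2}$ and at least $k^2/(512n)$ strict errors.*

**Proof:** We arrange that removing a designated test point lowers the intercept of its class by $3$ and raises that of one rival by $3$. Its margin against this rival is $5$, and every other test point suffers at most one of the two changes.

*(1) The classes.* Put $p=\lfloor k/(16n)\rfloor$ and $G=\lfloor k/8\rfloor$, so that $p^3\ge G$. Arrange the classes in an oriented forest.

It has $G$ paths on three vertices, called *gates*. The remaining classes form the *main tree*. This consists of a hub, $4p$ legs of $2n$ edges each, and enough extra leaves at the hub to bring the total to $k$. Of the legs, $p$ are *input legs*, oriented towards the hub, and $3p$ are *output legs*, oriented away from it. The other edges are oriented arbitrarily. The $n$ edges of a leg nearest the hub are *inner*. The next edge of an input leg is its *source edge*.

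Assign distinct sets of three output legs to the gates. A *test* $t$ is a pair consisting of an input leg and a gate. Let $j_t$ be the source edge of that leg and $y_t$ its tail. The edges of the input leg and of the gate's three output legs are *active* for $t$. There are $pG\ge k^2/(512n)$ tests.

*(2) The weights.* For an edge $j$, let $\iota_j\in\mathbb R^k$ be $1$ at its tail, $-1$ at its head and $0$ elsewhere. Write $\nabla_jV=v_{\rm tail}-v_{\rm head}$ and $\pi\otimes x=(\pi_1x,\dots,\pi_kx)$. Put $\tau=18/\sqrt n$. Let $\Lambda_j=900+G\tau$ for source edges, and $\Lambda_j=900$ for the others.

Take mutually orthogonal vectors $h_j,\nu_j$ for the edges and $u_t,u_t'$ for the tests, with $\|h_j\|^2=1/\Lambda_j$ and $\|\nu_j\|=\|u_t\|=1$. In each gate fix an edge $j$, name the gate after its tail $m$, and put $\hat h_m=h_j$. For a test $t$ with gate $m$ let $\zeta_t=25.5\hat h_m+u_t'$, choosing $\|u_t'\|$ so that $\|\zeta_t\|=1$. Tests with the same source edge have orthogonal $\zeta_t$. Define
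$$W^0=\sum_j\Lambda_j\,\iota_j\otimes h_j,\qquad W=W^0+\tau\sum_t\iota_{j_t}\otimes\zeta_t.$$
Under $W^0$, the score vector of $h_j$ is $\iota_j$.

Fix a test $t$ and let $\Gamma=10+1/n$. For a class $a$ at distance $d$ from the hub put
$$\pi_a=\begin{cases}\Gamma/n&\text{on the input leg of }t,\ d>n,\\-(2n+d)/n^2&\text{on that leg or at the hub},\ 0\le d\le n,\\-\max(2n-d,n)/n^2&\text{on the output legs of }t,\ d\ge1,\end{cases}$$
and $\pi_a=0$ for all other classes. These numbers sum to zero. So $\pi=\sum_j\gamma_j\iota_j$ over the active edges, where $-\gamma_j$ is the sum of $\pi$ on the head side of $j$. We have $0\le\gamma_j\le\Gamma=\gamma_{j_t}$, and $\gamma_j\ge1$ on active inner edges.

For active $j$ let
$$o_j^t=\begin{cases}\gamma_ju_t+\nu_j/(2n)&j\text{ inner},\\ \Gamma u_t+\tau\zeta_t/2&j=j_t,\\ \gamma_ju_t&\text{otherwise.}\end{cases}$$
Define $\Delta^t=\sum_{j\text{ active}}\iota_j\otimes o_j^t-\tau\,\iota_{j_t}\otimes\zeta_t$ and $W^t=W+\Delta^t$. The $u_t$ component of $\Delta^t$ is $\pi$, so $\|\Delta^t\|^2=O(1/n)$.

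In the three cases, $\nabla_j\Delta^t\cdot o_j^t$ equals $(\frac12-\gamma_j)/n^2$, $\Gamma(\Gamma+3)/n-\tau^2/2$ and $0$ respectively. None of these is positive. For $t'\ne t$, only the $\nu_j$ component can contribute to $\nabla_j\Delta^{t'}\cdot o_j^t$. Hence
$$\nabla_j\Delta^t\cdot o_j^t\le0\le\nabla_j\Delta^{t'}\cdot o_j^t.\tag{15}$$

Let $\beta$ be $0$ on the main tree and $-10$ on the gates. Let $\beta^t$ be $0$ at the hub, increase by $3/n$ from tail to head along each active inner edge, and not change along the other edges of the main tree. Thus $\beta^t$ is $-3$ at $y_t$ and $3$ at the tips of the active output legs. Let $\beta^t$ be $-7$ on the gate of $t$ and $-10$ on the other gates.

*(3) The points.* For each edge $j$ choose an adjacent edge $j'$. Let $b_j$ be the combination of $h_j$ and $h_{j'}$ whose scores under $W^0$ are $1$ at both ends of $j$ and $-2$ at the third vertex. Its coefficients are $\pm1$ and $\pm2$. The set $T$ consists of four kinds of points.

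- For each edge $j$, two *edge points* $x_j^\pm=20b_j+3\nu_j\pm h_j/2$, labelled by its tail and head respectively.
- For each test $t$, the *test point* $x_t=x_{j_t}^++\zeta_t-\tau h_{j_t}$, labelled $y_t$.
- For each test $t$ and active edge $j$, a *contact point* $x_j^++o_j^t-\omega_j^th_j$, labelled by the tail of $j$. Here $\omega_j^t=\frac12\nabla_jW^t\cdot o_j^t=O(1/n)$.
- For each gate $m$ and each of its output legs, with last edge $j$, a *stop point* $-20h_j+29\hat h_m$, labelled by the tip of the leg.

For large $n$, all points have norm at most $20$.

*(4) Feasibility.* We check that $(W,\beta)$ is feasible for $T$ and that $(W^t,\beta^t)$ is feasible for $T^t$, the set without the test point $x_t$. Call all these pairs *candidates*.

We have $\nabla_jW\cdot x_j^\pm=\pm1$. The number $\nabla_j\Delta^t\cdot x_j^\pm$ is $3/n$ on active inner edges and $0$ elsewhere, and $\beta^t$ cancels it. So in every candidate, an edge point has margin exactly $1$ against the other end of its edge.

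Also $\nabla_jV\cdot h_j=2$ for the weights $V$ of every candidate. A point $x_j^++o-\omega h_j$ therefore has margin $1+\nabla_jV\cdot o-2\omega$ against the head of $j$. For a test point this equals $1$, except in the candidate where it has been removed. For a contact point of $t$ it equals $1$ under $W^t$, and it is at least $1$ in the other candidates by (15).

A stop point has margin $1$ against its class $m$ under $(W,\beta)$. Under $(W^t,\beta^t)$ this margin is $1$ if $m$ is the gate of $t$ or the leg is inactive, and $4$ otherwise. The sets of output legs are distinct, so in every candidate each gate has a stop point of margin exactly $1$.

A test point $x_t$ with gate $m$ has margin $20.5-15.5=5$ against $m$ under $(W,\beta)$. Under $(W^{t'},\beta^{t'})$ with $t'\ne t$, it is $5$ or $2$. Under $(W^t,\beta^t)$ it is
$$5-3-3-\tau/2<0.\tag{16}$$

In every remaining constraint, the rival class has a nonpositive score under $W^0$ and an intercept of at most $3$. The correct class has a score of at least $20-O(\tau)$ under $W^0$ and an intercept of at least $-10$. Each point is orthogonal to all but at most one of the $\zeta_t$ of a given source edge. So $W-W^0$ and $\Delta^t$ change the scores by $O(\tau)$, with an absolute constant. These constraints hold when $n_0$ is large.

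*(5) Optimality.* We give multipliers only to constraints between the two ends of an edge. Each test point present receives $\mu=\tau$. Contact points receive $\mu=0$, except that in $T^t$ those of $t$ receive $\mu=1$.

Write the test and contact points of the edge $j$ as $x_j^++o-\omega h_j$, and let the following sums run over them. Give $x_j^+$ the multiplier $\mu_j=\Lambda_j-\sum\mu(1-\omega)>0$, and give $x_j^-$ the multiplier $\mu_j+\sum\mu$. The two directions of each edge balance, which gives stationarity in the intercepts. The edge contributes $\iota_j\otimes(\Lambda_jh_j+\sum\mu o)$ to the weights. These contributions sum to $W$ for $T$ and to $W^t$ for $T^t$. By the KKT conditions, the candidates are optimal.

It remains to check the least norm rule. Subtract from a candidate's intercepts their mean, and call the result $\tilde\beta$. The main tree contains at least half of the classes, so the mean is at least $-6.5$. Thus $\tilde\beta$ is negative on every gate.

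The edge points have positive multipliers, so their constraints are tight at every optimum. Any other optimal intercept vector is therefore $\tilde\beta+\theta$, where $\theta$ equals a constant $\theta_0$ on the main tree and a constant $\theta_m$ on each gate $m$. The tight stop points force $\theta_m\le\theta_0$. Hence
$$\tilde\beta\cdot\theta=3\sum_m\tilde\beta_m(\theta_m-\theta_0)\ge0,$$
and $\tilde\beta$ has the least norm. By (16), every test is a strict error.

*(6) The norm.* Since $\tau\le1$ and $n^{3/2}\le k/64$,
$$\|W\|^2=2\sum_j\Lambda_j+2pG\tau^2\le1800k+4pG\tau<29k^2n^{-3/2}.$$
As $R\le20$, Lemma 8, applied to $T$ and to each $T^t$, completes the proof for large $B$. □

**Theorem 10.** *There are absolute constants $c_0,c_2>0$ such that, for all $k\ge2$ and $N\ge c_0k$, some separable training set with $k$ classes has $N(T)\le N$ and at least $c_2\big(N+(kN)^{2/3}\big)$ strict errors.*

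**Proof:** It suffices to attain each of the two terms up to a constant factor.

For the first, take $\lfloor N/8\rfloor$ mutually orthogonal planes. In each, place unit vectors $x,x'$ with $x\cdot x'=1/2$ and labels $a\ne b$, using every label somewhere. The problem splits over the planes. The choice $w_a=-w_b=2(x-x')$, with the other weights zero, is feasible in a plane and has squared norm $8$. As $R\le1$, we get $N(T)\le N$. A removed point receives the label of its partner, so all $2\lfloor N/8\rfloor$ points are strict errors.

For the second, let $n=\lceil(12000k^2/N)^{2/3}\rceil$. If $n<n_0$, then $k^2=O(N)$, so $(kN)^{2/3}=O(N)$ and the first example suffices. Otherwise $n\le2(12000k^2/N)^{2/3}\le k^{2/3}/16$, provided $c_0$ is large. Lemma 9 then gives $N(T)\le N$ and $\Omega((kN)^{2/3})$ strict errors. □

These results have three consequences.

1. By (3), (14) and Theorem 10 with $N=c_0k$, the supremum of $L(T)/N(T)$ over training sets with $k$ classes is of order $k^{1/3}$.
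2. No bound $L(T)\le cN(T)+o(k^2)$ holds, whatever the constant $c$. To see this, take $n$ to be a large constant in Lemma 9. So the additive term in Theorem 2 has the optimal order.
3. By Lemma 8, the bound (14) also holds for the strict errors of the machine with least norm intercepts. The proof of Lemma 9 shows that the factor $k^{1/3}$ is necessary for that machine too.

## 5 Conclusions

In this paper we have determined the cost of using the radius of the data in the LOO error bound of the Crammer-Singer multiclass SVM. For the hard margin machine, the worst-case number of LOO errors is of order $N+(kN)^{2/3}$. The binary form of the bound therefore survives when $N$ is at least of order $k^2$, and loses a factor of order $k^{1/3}$ when $N$ is of order $k$.

The constant in Theorem 7 is large, so the bound suited to parameter selection is (5), which holds for every $C$ and needs one training run. Our lower bounds concern specially constructed training sets and make no claim about the expected error on random samples. We have not extended Theorem 7 to every finite $C$.
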